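\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dom}{dom}

\title[A short proof for event/self-triggered control]
{A Short Stability Proof for Infinite-dimensional Event/Self-triggered
Control Systems with Compact Feedback and Small Lipschitz Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 93C25, 93C57, 93D23; Secondary 47D06}
\keywords{Compact feedback, event-triggered control, self-triggered control,
semilinear evolution equations, small-gain argument}

\begin{document}

\begin{abstract}
Does a compact feedback that exponentially stabilizes a linear system on a
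Hilbert space still do so when it is implemented by a suitably tuned triggering
mechanism and the plant has a small Lipschitz perturbation? Wakaiki and Sano
showed that it does. They treated a self-triggering and an event-triggering
mechanism for bounded control operators, and a periodic event-triggering
mechanism for unbounded control operators and analytic semigroups. We derive
these three theorems from one elementary small-gain inequality, without
renorming the state space or proving a contraction between consecutive events.
For bounded control operators, the argument gives less restrictive stability
conditions, which do not involve the upper bound imposed on inter-event times.
For unbounded control operators and analytic semigroups, we also give a short
proof that a stabilizing sampling period exists, a theorem of Logemann,
Rebarber, and Townley that the original argument quotes.
\end{abstract}

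\maketitle

\section{Introduction}
The subject of this paper is the stability of infinite-dimensional systems whose
input is updated at state-dependent times. An event-triggering mechanism finds
these times by watching the state \cite{Tabuada}, whereas a self-triggering
mechanism computes each of them from the previous sample \cite{Anta}. For
abstract linear systems with compact feedback, periodic updates were analyzed in
\cite{LRT} and event-triggered updates in \cite{WS0}. Wakaiki and Sano
\cite{WS} then added nonlinear perturbations and self-triggering. Our aim is to
simplify the proof of their main result.

Let $X$ and $U$ be Hilbert spaces. The closed-loop system is
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x(t)&=Ax(t)+Bu(t)+\phi(x(t)),\quad t\ge0;\qquad x(0)=x^0\in X,\\
u(t)&=Fx(t_k),\quad t_k\le t<t_{k+1};\qquad t_0=0.
\end{aligned}
\end{equation}
Throughout, $A$ generates a strongly continuous semigroup $T(t)$ on $X$,
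$B\in\mathcal B(U,X_{-1})$, $F\in\mathcal B(X,U)$, and $\phi:X\to X$ is
Lipschitz with constant $L\ge0$ and satisfies $\phi(0)=0$. The control operator
$B$ is called \emph{bounded} if $B\in\mathcal B(U,X)$. The feedback $F$ is called
\emph{stabilizing} if the restriction $A_{BF}$ of $A+BF$ to
$\{\xi\in X:(A+BF)\xi\in X\}$ generates a strongly continuous semigroup
$T_{BF}(t)$ on $X$ and
\begin{equation}\label{eq:stab}
\|T_{BF}(t)\|\le\Gamma e^{-\gamma t}\qquad\forall t\ge0
\end{equation}
for some $\Gamma\ge1$ and $\gamma>0$.

For a compact stabilizing $F$, the main result of \cite{WS} has three parts, one
for each mechanism. Every mechanism imposes an upper bound on inter-event times.
\begin{enumerate}
\item[(I)] For bounded $B$, the self-triggering mechanism \eqref{eq:STM} has a
positive minimum inter-event time. It achieves exponential stability under an
explicit condition on $L$, the threshold $\varepsilon$, and the upper bound
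$\tau_{\max}$ \cite[Theorem~2.7]{WS}.
\item[(II)] For bounded $B$, the event-triggering mechanism \eqref{eq:ETM}, which
waits for a time $\tau_{\min}$ after each event, achieves exponential stability
for all small $L$, $\varepsilon$, and $\tau_{\min}$ \cite[Theorem~2.9]{WS}.
\item[(III)] For possibly unbounded $B$ and analytic $T(t)$, let $h$ be any period
for which the linear sampled-data system is exponentially stable. Then the
periodic event-triggering mechanism \eqref{eq:PETM} achieves exponential
stability for all small $L$ and $\varepsilon$ \cite[Theorem~4.7]{WS}.
\end{enumerate}

The proofs in \cite{WS} introduce an equivalent norm and show that it contracts
from each event to the next. Over a short interval the nominal contraction is
only proportional to the length of the interval, and all error terms must be
tracked to that accuracy. This calls for Gronwall estimates and for the study of
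several auxiliary functions, especially in (II), where each interval has two
phases.

We do not ask for any decrease between consecutive events. Instead, we compare
all errors with the running supremum of the state norm. One application of the
variation-of-constants formula, across any number of events, then gives
\[
\|x(t)\|\le Me^{-\mu(t-t_k)}\|x(t_k)\|+q\sup_{t_k\le s\le t}\|x(s)\|
\qquad\forall t\ge t_k
\]
with $\mu>0$, and $q<1$ forces exponential decay. In this way we prove (I),
(II), and (III) as Theorems~\ref{thm:STM}, \ref{thm:ETM}, and \ref{thm:PETM}.
The condition in (I) is relaxed to $\Gamma(L+\varepsilon\|B\|)<\gamma$. In (II),
the two phases amount to taking the larger of two numbers, and every
$L<\gamma/\Gamma$ is allowed. The existence of the period $h$ in (III) is quoted
in \cite{WS} from \cite[Theorem~4.8]{LRT}. We prove it too
(Theorem~\ref{thm:fast}), so that the proofs rest only on the textbook facts
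listed below.

The small-gain principle itself is classical, and Lemma~\ref{lem:gain} is a
linear instance of the trajectory argument of Jiang, Teel, and Praly \cite{JTP}.
The principle has been applied to event-triggered control of finite-dimensional
systems \cite{LJ} and of reaction-diffusion equations \cite{EKK}. Closest to our
method is the recent paper of Baloul et al.\ \cite{BBELL}, which obtains a
similar small-gain condition for abstract linear systems with bounded $B$. Its
stability analysis concerns thresholds built from the current observer state and
an internal variable. Lyapunov methods are used by Katz and Mironchenko
\cite{KM} for input nonlinearities and by Baudouin and Ervedoza \cite{BE} for
skew-adjoint generators, again with bounded $B$ and other triggering rules. We
know of no proof of (I)--(III) other than the original one.

Section~\ref{sec:bounded} contains the small-gain lemma and the proofs of (I)
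and (II). Section~\ref{sec:example} evaluates the resulting conditions on the
example of \cite{WS}. Section~\ref{sec:unbounded} is devoted to (III).

\subsection*{Notation}
We write $\mathbb N_0:=\{0,1,2,\dots\}$, $\mathbb R_+:=[0,\infty)$, and
$\inf\emptyset=\min\emptyset:=\infty$. The space of bounded linear operators from
$X$ to $Y$ is $\mathcal B(X,Y)$. For a function $x$, we put
$\|x\|_{[a,b]}:=\sup_{a\le s\le b}\|x(s)\|$. We fix $\lambda$ in the resolvent
set of $A$ and let $X_{-1}$ be the completion of $X$ in the norm
$\|\xi\|_{-1}:=\|(\lambda-A)^{-1}\xi\|$. The extension of $T(t)$ to $X_{-1}$ and
its generator, whose domain is $X$, are again written $T(t)$ and $A$. Thus
$\lambda-A$ is an isometry of $X$ onto $X_{-1}$ \cite[Section~II.5]{EN}.

We use the following standard facts.
\begin{enumerate}
\item[(F1)] If uniformly bounded operators $P_j$ tend to $0$ strongly and $K$ is
compact, then $\|P_jK\|\to0$.
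\item[(F2)] On a Hilbert space, the adjoint semigroup $T(t)^*$ is strongly
continuous \cite[Corollary~1.10.6]{Pazy}.
\item[(F3)] For continuous $g:\mathbb R_+\to X$, the equation
$v(t)=g(t)+\int_0^tT(t-s)\phi(v(s))\,ds$ has a unique continuous solution
\cite[Corollary~6.1.3]{Pazy}.
\item[(F4)] Let $G$ generate a strongly continuous semigroup $T_G(t)$ on a Banach
space, and let $f$ be locally integrable. Then
$v(t)=T_G(t)\xi+\int_0^tT_G(t-s)f(s)\,ds$ is the unique continuous function with
$\int_0^tv\in\dom(G)$ and $v(t)=\xi+G\int_0^tv+\int_0^tf$ for all $t\ge0$
\cite[Proposition~3.1.16]{ABHN}.
\item[(F5)] If $T(t)$ is analytic, there are $C,\nu>0$ such that
$\|AT(t)\|\le C/t$ for $0<t\le1$, and $(p-A)^{-1}$ exists with
$\|(p-A)^{-1}\|\le C/|p|$ for $\operatorname{Re}p\ge\nu$
\cite[Section~II.4.a]{EN}.
\end{enumerate}

\section{Self-triggering and event-triggering for bounded control}
\label{sec:bounded}
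We first reduce stability to a bound on the error caused by holding the input.
We then verify this bound for each of the two mechanisms.

\subsection{Plant dynamics and small-gain lemma}
The following assumption is in force in this section.

\begin{assumption}\label{ass}
The control operator $B$ is bounded, and the feedback operator $F$ is compact and
stabilizing, with constants $\Gamma$ and $\gamma$ as in \eqref{eq:stab}.
\end{assumption}

Set $S_\tau:=\int_0^\tau T(s)B\,ds$ and $\Delta_\tau:=T(\tau)+S_\tau F$. The
(mild) solution of \eqref{eq:plant} is the continuous function given on each
interval $[t_k,t_{k+1}]$ by
\begin{equation}\label{eq:mild}
x(t_k+\tau)=\Delta_\tau x(t_k)+\int_0^\tau T(\tau-s)\phi(x(t_k+s))\,ds .
\end{equation}
By (F3), this equation is uniquely solvable for all $\tau\ge0$, and a triggering
mechanism reads $t_{k+1}$ from its solution. Hence $x$ is defined on
$\mathbb R_+$ as soon as $t_k\to\infty$.

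\begin{definition}[Exponential stability]
The system \eqref{eq:plant} is \emph{exponentially stable} if
$\|x(t)\|\le M_0e^{-\gamma_0t}\|x^0\|$ for all $t\ge0$, with constants
$M_0\ge1$ and $\gamma_0>0$ independent of $x^0\in X$.
\end{definition}

Define the error $w(t):=x(t_k)-x(t)$ for $t_k\le t<t_{k+1}$. By \eqref{eq:mild},
\begin{equation}\label{eq:error}
w(t_k+\tau)=(I-\Delta_\tau)x(t_k)-\int_0^\tau T(\tau-s)\phi(x(t_k+s))\,ds
\end{equation}
for $0\le\tau<t_{k+1}-t_k$. The integrated equation in (F4) does not change when
$(G,f)$ is replaced by $(G+BF,f-BFv)$. Therefore, for \emph{all} $t\ge t_k$,
\begin{equation}\label{eq:voc}
x(t)=T_{BF}(t-t_k)x(t_k)+\int_{t_k}^tT_{BF}(t-s)\big[\phi(x(s))+BFw(s)\big]ds .
\end{equation}

The next lemma is the stability argument shared by the three mechanisms.

\begin{lemma}\label{lem:gain}
Let $M\ge1$, $\mu,\tau_{\max}>0$, and $0\le q<1$. Let $0=t_0<t_1<\cdots$ tend to
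$\infty$, with $t_{k+1}-t_k\le\tau_{\max}$. If a locally bounded function
$y:\mathbb R_+\to\mathbb R_+$ satisfies
\begin{equation}\label{eq:gain}
y(t)\le Me^{-\mu(t-t_k)}y(t_k)+q\sup_{t_k\le s\le t}y(s)
\qquad\forall k\in\mathbb N_0,\ \forall t\ge t_k,
\end{equation}
then $y(t)\le M_0e^{-\gamma_0t}y(0)$ for all $t\ge0$, where $M_0\ge1$ and
$\gamma_0>0$ depend only on $M$, $\mu$, $q$, and $\tau_{\max}$.
\end{lemma}

\begin{proof}
Taking $k=0$ and the supremum over a bounded interval $[0,b]$, we find
$y\le My(0)/(1-q)$. Thus $m(t):=\sup_{s\ge t}y(s)$ is finite. Choose $R>0$ with
$\rho:=Me^{-\mu R}+q<1$, and put $H:=\tau_{\max}+R$. Every interval
$[t,t+\tau_{\max}]$ contains some $t_k$, and \eqref{eq:gain} for this $k$ gives
$m(t+H)\le\rho\,m(t)$. Hence
$y(t)\le\rho^{\lfloor t/H\rfloor}My(0)/(1-q)$.
\end{proof}

\begin{lemma}\label{lem:criterion}
Let Assumption~\ref{ass} hold, and let $\delta\ge0$ and $\tau_{\max}>0$. Suppose
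that, for every $x^0\in X$, we have $t_k\to\infty$,
$t_{k+1}-t_k\le\tau_{\max}$, and
\begin{equation}\label{eq:criterion}
\|BFw(t)\|\le\delta\|x\|_{[t_k,t]}
\qquad\forall k\in\mathbb N_0,\ \forall t\in[t_k,t_{k+1}).
\end{equation}
If $\Gamma(L+\delta)<\gamma$, then the system \eqref{eq:plant} is exponentially
stable.
\end{lemma}

\begin{proof}
The bracket in \eqref{eq:voc} has norm at most $(L+\delta)\|x\|_{[t_k,t]}$. So
$y(t):=\|x(t)\|$ satisfies \eqref{eq:gain} with $M=\Gamma$, $\mu=\gamma$, and
$q=\Gamma(L+\delta)/\gamma$.
\end{proof}

In this section, compactness enters only through the limit
\begin{equation}\label{eq:compact}
\|F(I-\Delta_\tau)\|\le\|(I-T(\tau)^*)F^*\|+\|F\|^2\|S_\tau\|\to0
\qquad(\tau\downarrow0),
\end{equation}
which was observed in \cite[Lemma~3.5]{WS0}. It follows from (F1), (F2), the
compactness of $F^*$, and $\|S_\tau\|=O(\tau)$.

\subsection{Self-triggering mechanism predicting input errors}
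For $\varepsilon,\tau_{\max}>0$, the self-triggering mechanism of \cite{WS} is
\begin{equation}\label{eq:STM}
t_{k+1}:=t_k+\min\big\{\tau_{\max},\
\inf\{\tau>0:\alpha(x(t_k),\tau)\ge\varepsilon\|x(t_k)\|\}\big\},
\end{equation}
where
\begin{align*}
\alpha(\xi,\tau)&:=\|F(I-\Delta_\tau)\xi\|
+L\|\xi\|\int_0^\tau\|FT(\tau-s)\|\,\eta(s)\,ds,\\
\eta(\tau)&:=\Gamma e^{\Gamma L\tau}
\Big(e^{-\gamma\tau}+\frac{\varepsilon\|B\|}{\gamma}(1-e^{-\gamma\tau})\Big).
\end{align*}
Read literally, \eqref{eq:STM} gives $t_{k+1}=t_k$ when $x(t_k)=0$. The state
then stays at zero, and we adopt the convention $t_{k+1}:=t_k+\tau_{\max}$.

The function $\eta$ is positive, $\eta(0)=\Gamma$, and
$\eta'+\gamma\eta=\Gamma(L\eta+\varepsilon\|B\|e^{\Gamma L\tau})$. Consequently,
\begin{equation}\label{eq:eta}
\Gamma\int_0^\tau e^{-\gamma(\tau-s)}\big(L\eta(s)+\varepsilon\|B\|\big)ds
\le\eta(\tau)-\Gamma e^{-\gamma\tau}.
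\end{equation}

\begin{theorem}\label{thm:STM}
Let Assumption~\ref{ass} hold, and let $L\ge0$ and $\varepsilon,\tau_{\max}>0$.
The system \eqref{eq:plant} with the mechanism \eqref{eq:STM} has the following
properties.
\begin{enumerate}
\item[a)] There is $\theta>0$, independent of $x^0$, such that
$t_{k+1}-t_k\ge\theta$ for all $k\in\mathbb N_0$.
\item[b)] It is exponentially stable if
\begin{equation}\label{eq:STMcond}
\Gamma(L+\varepsilon\|B\|)<\gamma .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
a) By \eqref{eq:compact}, $\alpha(\xi,\tau)/\|\xi\|\to0$ as $\tau\downarrow0$,
uniformly in $\xi\ne0$. Take $\theta\in(0,\tau_{\max}]$ such that this ratio is
less than $\varepsilon$ for $\tau\le\theta$.

b) By Lemma~\ref{lem:criterion} with $\delta=\varepsilon\|B\|$, it suffices to
show that $\|Fw(t)\|\le\varepsilon\|\xi\|$ on $[t_k,t_{k+1})$, where
$\xi:=x(t_k)$. We may assume $\xi\neq0$. Let $r$ be the least number in
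$[1,\infty)$ such that
\begin{equation}\label{eq:r}
\|x(t_k+\tau)\|\le r\eta(\tau)\|\xi\|\qquad\forall\tau\in[0,t_{k+1}-t_k].
\end{equation}
By \eqref{eq:error} and \eqref{eq:STM},
\[
\|Fw(t_k+\tau)\|\le r\alpha(\xi,\tau)\le r\varepsilon\|\xi\|
\qquad\forall\tau\in[0,t_{k+1}-t_k).
\]
Inserting both bounds into \eqref{eq:voc} and using \eqref{eq:eta}, we get
\[
\|x(t_k+\tau)\|\le\big(r\eta(\tau)-(r-1)\Gamma e^{-\gamma\tau}\big)\|\xi\|
\qquad\forall\tau\in[0,t_{k+1}-t_k].
\]
If $r>1$, then \eqref{eq:r} is strict on the whole compact interval, so $r$ is not
minimal. Hence $r=1$, which gives the required bound on $Fw$.
\end{proof}

\begin{remark}[Comparison with the original condition]
Theorem~2.7 of \cite{WS} assumes
$\max\{\Gamma L/\gamma,\varpi(L,\varepsilon,\tau_{\max})\}
+\varepsilon\Gamma\|B\|/\gamma<1$ for a certain function $\varpi$. Deleting
$\varpi$ gives \eqref{eq:STMcond}, so that theorem is contained in
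Theorem~\ref{thm:STM}. The decay rate obtained here still depends on
$\tau_{\max}$. The theorems of \cite{WS} do not specify a rate, and we do not try
to match the rates that occur in their proofs.
\end{remark}

\subsection{Event-triggering mechanism with a waiting time}
For $\varepsilon\ge0$ and $0<\tau_{\min}<\tau_{\max}$, the second mechanism of
\cite{WS}, which goes back to \cite{HSB}, is
\begin{equation}\label{eq:ETM}
t_{k+1}:=\min\big\{t_k+\tau_{\max},\
\inf\{t>t_k+\tau_{\min}:\|x(t_k)-x(t)\|>\varepsilon\|x(t_k)\|\}\big\}.
\end{equation}
To bound the error during the waiting time, put
\[
d_L(\sigma):=\sup_{0\le\tau\le\sigma}
\Big(\|BF(I-\Delta_\tau)\|+L\int_0^\tau\|BFT(s)\|\,ds\Big).
\]

\begin{theorem}\label{thm:ETM}
Under Assumption~\ref{ass}, the system \eqref{eq:plant} with the mechanism
\eqref{eq:ETM} is exponentially stable if
\begin{equation}\label{eq:ETMcond}
\Gamma\big(L+\max\{\varepsilon\|BF\|,\ d_L(\tau_{\min})\}\big)<\gamma .
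\end{equation}
In particular, for every $\tau_{\max}>0$ and $L^*\in(0,\gamma/\Gamma)$, there are
$\varepsilon^*>0$ and $\tau_{\min}^*\in(0,\tau_{\max})$ such that it is
exponentially stable whenever $L\in[0,L^*]$, $\varepsilon\in[0,\varepsilon^*]$,
and $\tau_{\min}\in(0,\tau_{\min}^*]$.
\end{theorem}

\begin{proof}
Let $t\in[t_k,t_{k+1})$. If $t\le t_k+\tau_{\min}$, then \eqref{eq:error} gives
$\|BFw(t)\|\le d_L(\tau_{\min})\|x\|_{[t_k,t]}$. Otherwise, \eqref{eq:ETM} gives
$\|BFw(t)\|\le\varepsilon\|BF\|\,\|x(t_k)\|$. Lemma~\ref{lem:criterion} now yields
the first assertion. By \eqref{eq:compact}, $d_{L^*}(\sigma)\to0$ as
$\sigma\downarrow0$. Hence \eqref{eq:ETMcond} holds at
$(L^*,\varepsilon^*,\tau_{\min}^*)$ for small $\varepsilon^*$ and
$\tau_{\min}^*$, and then for all smaller values of the three parameters.
\end{proof}

\begin{remark}[Unperturbed case]
For $\phi\equiv0$, the condition of \cite[Corollary~2.11]{WS} can be written as
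\begin{equation}\label{eq:old}
\Gamma\big(e^{\gamma\tau_{\min}}\varepsilon\|BF\|+d_0(\tau_{\min})\big)
<\gamma e^{-\gamma\tau_{\min}}.
\end{equation}
It implies \eqref{eq:ETMcond} with $L=0$, so that corollary is recovered as well.
\end{remark}

\section{Example in the bounded control case}\label{sec:example}
We evaluate \eqref{eq:STMcond} and \eqref{eq:ETMcond} for the cascade studied in
\cite[Section~3]{WS}:
\[
\partial_tz_1=\partial_\zeta^2z_1+5\cdot\mathbf 1_{[0.4,0.6]}(\zeta)\,\psi(z_2)
\quad(0<\zeta<1),\qquad\dot z_2=z_2+u,
\]
with homogeneous Neumann boundary conditions. Here $X=L^2(0,1)\times\mathbb C$
and $F(z_1,z_2)=-4\bar z_1-5z_2$, where $\bar z_1$ is the mean of $z_1$. The
nominal system has $\psi(z)=z$, and $\|B\|=1$, $\|BF\|=\sqrt{41}$. The figures
below assume the values $\Gamma=1.92$ and $\gamma=1$, which were obtained
numerically in \cite{WS}.

For self-triggering, the larger perturbation considered there has $L=\sqrt5/10$
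and $\varepsilon=0.29$. The original condition is reported to fail for
$\tau_{\max}>0.91$. Since $\Gamma(L+\varepsilon)<0.99$, Theorem~\ref{thm:STM}
applies for every $\tau_{\max}>0$.

For event-triggering, let $L=0$. Solving the equations for $\bar z_1$ and $z_2$
with a constant input gives
\[
F(\Delta_\tau-I)(z_1,z_2)
=\int_0^\tau\big[(36e^s-16)\bar z_1+(36e^s-20)z_2\big]ds,
\]
whence $0.486\le d_0(0.019)\le0.506$. For $\tau_{\min}=0.019$, the condition
\eqref{eq:ETMcond} therefore allows $\varepsilon=0.081$, while \eqref{eq:old}
requires $\varepsilon<0.004$.

\section{Periodic event-triggering for unbounded control}\label{sec:unbounded}
We now drop Assumption~\ref{ass} and allow any $B\in\mathcal B(U,X_{-1})$. After
checking that solutions exist, we apply Lemma~\ref{lem:gain} with a discrete
version of \eqref{eq:voc}. Finally, we show that a suitable sampling period
exists. The arguments of this section are also valid in Banach spaces.

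\subsection{Existence of solutions}
Put $D:=(\lambda-A)^{-1}B\in\mathcal B(U,X)$. Substituting $B=(\lambda-A)D$ into
the definition of $S_\tau$ gives
\[
S_\tau=(I-T(\tau))D+\lambda\int_0^\tau T(s)D\,ds .
\]
Thus $S_\tau\in\mathcal B(U,X)$ is locally bounded and strongly continuous in
$\tau$, and $S_0=0$. If $F$ is compact, then (F1) gives
\begin{equation}\label{eq:SF}
\|S_\tau F\|\to0\qquad(\tau\downarrow0);
\end{equation}
compare \cite[Lemma~2.2]{LRT}. Whether or not $F$ is compact,
$\tau\mapsto\Delta_\tau x(t_k)$ is continuous in $X$, so \eqref{eq:mild} has a
unique continuous solution by (F3). By (F4) in $X_{-1}$, this solution satisfies
\[
x(t)=x(t_k)+\int_{t_k}^t\big[Ax(s)+BFx(t_k)+\phi(x(s))\big]ds,
\qquad t_k\le t\le t_{k+1}.
\]
The integrand is continuous in $X_{-1}$, so $x$ solves \eqref{eq:plant} in
$X_{-1}$ between events.

\subsection{Periodic event-triggering mechanism}
For $h>0$, $\varepsilon\ge0$, and $\ell_{\max}\in\mathbb N$, the third mechanism
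of \cite{WS}, modeled on \cite{HDT}, is
\begin{equation}\label{eq:PETM}
\begin{aligned}
t_{k+1}&:=\min\{t_k+\ell_{\max}h,\ \bar t_{k+1}\},\\
\bar t_{k+1}&:=\min\{nh>t_k:n\in\mathbb N,\
\|x(t_k)-x(nh)\|>\varepsilon\|x(t_k)\|\}.
\end{aligned}
\end{equation}
By the \emph{linear sampled-data system} we mean \eqref{eq:plant} with
$\phi\equiv0$ and $t_k=kh$. Its solution is
$x(nh+\tau)=\Delta_\tau\Delta_h^nx^0$ for $0\le\tau\le h$. Hence it is
exponentially stable if and only if
\begin{equation}\label{eq:power}
\|\Delta_h^n\|\le\Omega\omega^n\qquad\forall n\in\mathbb N_0
\end{equation}
for some $\Omega\ge1$ and $\omega\in(0,1)$, that is, if and only if $\Delta_h$
has spectral radius less than one.

\begin{theorem}\label{thm:PETM}
Let $B\in\mathcal B(U,X_{-1})$ and $F\in\mathcal B(X,U)$, and let $h>0$ be such
that the linear sampled-data system is exponentially stable. Then there are
$\varepsilon^*,L^*>0$ such that the system \eqref{eq:plant} with the mechanism
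\eqref{eq:PETM} is exponentially stable for all $\varepsilon\in[0,\varepsilon^*]$,
$L\in[0,L^*]$, and $\ell_{\max}\in\mathbb N$.
\end{theorem}

\begin{proof}
Let $c\ge1$ bound $\|T(\tau)\|$, $\|S_\tau F\|$, and $\|\Delta_\tau\|$ on $[0,h]$.
The input on $[ih,(i+1)h)$ is $Fx(ih)+Fw(ih)$. So, for $0\le\tau\le h$,
\[
g_i(\tau):=x(ih+\tau)-\Delta_\tau x(ih)
=S_\tau Fw(ih)+\int_0^\tau T(\tau-s)\phi(x(ih+s))\,ds .
\]
Write $t_k=\ell h$, and let $t=nh+\tau$ with $n\ge\ell$ and $0\le\tau<h$. Then
\begin{equation}\label{eq:sum}
x(t)=\Delta_\tau\Delta_h^{n-\ell}x(t_k)
+\sum_{i=\ell}^{n-1}\Delta_\tau\Delta_h^{n-1-i}g_i(h)+g_n(\tau).
\end{equation}
By \eqref{eq:PETM}, $\|w(ih)\|\le\varepsilon\|x(t_j)\|$ whenever
$t_j\le ih<t_{j+1}$. Hence each of the vectors $g_i(h)$ and $g_n(\tau)$ in
\eqref{eq:sum} has norm at most $c(\varepsilon+Lh)\|x\|_{[t_k,t]}$. By
\eqref{eq:power}, $y(t):=\|x(t)\|$ satisfies \eqref{eq:gain} with
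\[
M=\frac{c\,\Omega}{\omega},\qquad\mu=-\frac{\log\omega}{h},\qquad
q=c(\varepsilon+Lh)\Big(1+\frac{c\,\Omega}{1-\omega}\Big).
\]
For all small $\varepsilon$ and $L$ we have $q<1$, and Lemma~\ref{lem:gain}
applies with $\tau_{\max}=\ell_{\max}h$.
\end{proof}

\begin{remark}[Explicit condition]
The same identity yields the quantitative criterion of \cite[Lemma~4.5]{WS}. Let
$c_1$, $c_2$, $c_3$ be the suprema of $\|\Delta_\tau\|$, $\|T(\tau)\|$,
$\|S_\tau F\|$ on $[0,h]$. For $t_j\le ih<t_{j+1}$, put
$m_i:=\max\{\|x(ih)\|,\|x(t_j)\|\}$. Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
\|x(ih+\tau)\|\le(c_1+\varepsilon c_3)e^{c_2L\tau}m_i\qquad(0\le\tau\le h).
\end{equation}
Hence $\|g_i(h)\|\le\delta m_i$, where
$\delta:=\varepsilon\|S_hF\|+(c_1+\varepsilon c_3)(e^{c_2Lh}-1)$. By
\eqref{eq:sum} with $\tau=0$, the function $y(t):=\|x(\lfloor t/h\rfloor h)\|$
satisfies \eqref{eq:gain} with $q=\Omega\delta/(1-\omega)$. If $q<1$, then $y$
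decays exponentially, and so does $x$ by \eqref{eq:gronwall}. The inequality
$q<1$ is exactly the condition of that lemma.
\end{remark}

Theorem~\ref{thm:PETM} contains (III). It remains to show that its hypothesis can
be met. The following statement is due to Logemann, Rebarber, and Townley
\cite[Theorem~4.8]{LRT}. Step~1 of our proof follows the usual treatment of
relatively compact perturbations of analytic semigroups; see
\cite[Section~III.2]{EN}.

\begin{theorem}\label{thm:fast}
Let $T(t)$ be analytic, let $B\in\mathcal B(U,X_{-1})$, and let $F$ be compact and
stabilizing. Then the linear sampled-data system is exponentially stable for all
sufficiently small $h>0$.
\end{theorem}

\begin{proof}
We may take the scalars to be complex. We show that $A+BF$ has no approximate
eigenvectors associated with the closed right half-plane, and that instability
under fast sampling would produce them.

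1. We claim that there is $N>0$ such that
\begin{equation}\label{eq:resolvent}
\|\xi\|\le N\|(s-A-BF)\xi\|_{-1}
\qquad\text{for all }\xi\in X\text{ and }\operatorname{Re}s\ge0 .
\end{equation}
As an operator from $X_{-1}$ to $X$, the resolvent $(p-A)^{-1}$ has norm
$\|I+(\lambda-p)(p-A)^{-1}\|_{\mathcal B(X,X)}$. By (F5), this is bounded on
$\operatorname{Re}p\ge\nu$. As $|p|\to\infty$ in this half-plane, the resolvent
tends to zero on the dense subspace $X$, and hence strongly. Since
$BF:X\to X_{-1}$ is compact, (F1) lets us enlarge $\nu$ so that
$\|(p-A)^{-1}BF\|\le1/2$ for $\operatorname{Re}p\ge\nu$. For these $p$, the operator
\[
p-A-BF=(p-A)\big(I-(p-A)^{-1}BF\big):X\to X_{-1}
\]
has an inverse whose norm is at most some constant $N_0$.

Given $\xi$ and $s$, put $f:=(s-A-BF)\xi$ and $v:=(s+\nu-A-BF)^{-1}f$. Then
$(s-A-BF)(\xi-v)=\nu v\in X$. So $\xi-v$ belongs to $\dom(A_{BF})$ and equals
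$\nu(s-A_{BF})^{-1}v$. By \eqref{eq:stab},
$\|(s-A_{BF})^{-1}\|\le\Gamma/\gamma$, and \eqref{eq:resolvent} follows with
$N=(1+\nu\Gamma/\gamma)N_0$.

2. Suppose that $\Delta_h$ has spectral radius at least one along a sequence
$h\downarrow0$. All limits below are taken along this sequence. A spectral value
of largest modulus lies on the boundary of the spectrum, so it is an approximate
eigenvalue. We can therefore choose $z=z_h\in\mathbb C$ and $\xi=\xi_h\in X$ with
\[
1\le|z|\le\|\Delta_h\|,\qquad\|\xi\|=1,\qquad\|\Delta_h\xi-z\xi\|\le h^2 .
\]
By \eqref{eq:SF}, $T(h)\xi=z\xi+o(1)$. As $z$ and $\|T(h)\|$ stay bounded,
$T(nh)\xi=z^n\xi+o(1)$ for each fixed $n\in\mathbb N$. Using $|z|\ge1$ and (F5),
we obtain, uniformly in $t\in[0,h]$,
\begin{align*}
\|(T(t)-I)\xi\|&\le\|(T(t)-I)z^n\xi\|\le\|T(nh+t)-T(nh)\|+o(1)\\
&\le\int_{nh}^{nh+t}\frac{C}{\sigma}\,d\sigma+o(1)\le\frac Cn+o(1).
\end{align*}
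Since $n$ is arbitrary,
\begin{equation}\label{eq:slow}
\sup_{0\le t\le h}\|(T(t)-I)\xi\|\to0 .
\end{equation}
Taking $t=h$, we see in particular that $z\to1$.

3. In $X_{-1}$ we have $(\Delta_h-I)\xi=\int_0^hT(t)(A+BF)\xi\,dt$, and so
\[
\frac{\Delta_h\xi-\xi}{h}-(A+BF)\xi
=\frac1h\int_0^h\big[A(T(t)-I)\xi+(T(t)-I)BF\xi\big]dt .
\]
Both terms of the integrand tend to zero in $X_{-1}$, uniformly in $t\in[0,h]$.
For the first this is \eqref{eq:slow} together with
$A\in\mathcal B(X,X_{-1})$, and for the second it is (F1). Therefore
\[
\frac{z-1}{h}\,\xi=(A+BF)\xi+o(1)\qquad\text{in }X_{-1}.
\]
Multiply this by $(\log z)/(z-1)$, where the principal logarithm is used and the
quotient is $1$ at $z=1$. This factor tends to $1$, and $(A+BF)\xi$ is bounded in
$X_{-1}$. Hence $\|(s-A-BF)\xi\|_{-1}\to0$ for $s:=h^{-1}\log z$. Since
$\operatorname{Re}s=h^{-1}\log|z|\ge0$ and $\|\xi\|=1$, this contradicts
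\eqref{eq:resolvent}.
\end{proof}

\section{Conclusion}
The three stability theorems of Wakaiki and Sano follow from
Lemma~\ref{lem:gain} once the errors are measured against the running supremum
of the state norm. For a bounded control operator and a compact stabilizing
feedback, this gives the conditions \eqref{eq:STMcond} and \eqref{eq:ETMcond},
neither of which involves $\tau_{\max}$. Compactness serves to keep the error
small just after an event and, for analytic semigroups with unbounded control, to
provide a stabilizing sampling period. It is not needed for the small-gain step
or for solving the equation between events.

\begin{thebibliography}{99}

\bibitem{Anta} A. Anta and P. Tabuada, To sample or not to sample: Self-triggered
control for nonlinear systems, \emph{IEEE Trans. Automat. Control}, \textbf{55}
(2010), 2030--2042.

\bibitem{ABHN} W. Arendt, C. J. K. Batty, M. Hieber and F. Neubrander,
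\emph{Vector-valued Laplace Transforms and Cauchy Problems}, Birkh\"auser, Basel,
2001.

\bibitem{BBELL} N. Baloul, L. Baudouin, S. Ervedoza, T. Liard and P. Lissy,
Observer-based event-triggered control of infinite-dimensional linear systems,
preprint, 2026, arXiv:2610.37069.

\bibitem{BE} L. Baudouin and S. Ervedoza, Event triggered control and exponential
stability for infinite dimensional linear systems, preprint, 2025,
arXiv:2508.06144.

\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear
Evolution Equations}, Springer, New York, 2000.

\bibitem{EKK} N. Espitia, I. Karafyllis and M. Krstic, Event-triggered boundary
control of constant-parameter reaction-diffusion PDEs: A small-gain approach,
\emph{Automatica}, \textbf{128} (2021), 109562.

\bibitem{HDT} W. P. M. H. Heemels, M. C. F. Donkers and A. R. Teel, Periodic
event-triggered control for linear systems, \emph{IEEE Trans. Automat. Control},
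\textbf{58} (2013), 847--861.

\bibitem{HSB} W. P. M. H. Heemels, J. H. Sandee and P. P. J. van den Bosch,
Analysis of event-driven controllers for linear systems, \emph{Internat. J.
Control}, \textbf{81} (2008), 571--590.

\bibitem{JTP} Z.-P. Jiang, A. R. Teel and L. Praly, Small-gain theorem for ISS
systems and applications, \emph{Math. Control Signals Systems}, \textbf{7}
(1994), 95--120.

\bibitem{KM} R. Katz and A. Mironchenko, Sampled-data and event-triggered control
of globally Lipschitz infinite-dimensional systems, preprint, 2025,
arXiv:2503.23884.

\bibitem{LJ} T. Liu and Z.-P. Jiang, A small-gain approach to robust
event-triggered control of nonlinear systems, \emph{IEEE Trans. Automat.
Control}, \textbf{60} (2015), 2072--2085.

\bibitem{LRT} H. Logemann, R. Rebarber and S. Townley, Stability of
infinite-dimensional sampled-data systems, \emph{Trans. Amer. Math. Soc.},
\textbf{355} (2003), 3301--3328.

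\bibitem{Pazy} A. Pazy, \emph{Semigroups of Linear Operators and Applications to
Partial Differential Equations}, Springer, New York, 1983.

\bibitem{Tabuada} P. Tabuada, Event-triggered real-time scheduling of stabilizing
control tasks, \emph{IEEE Trans. Automat. Control}, \textbf{52} (2007),
1680--1685.

\bibitem{WS0} M. Wakaiki and H. Sano, Event-triggered control of
infinite-dimensional systems, arXiv:1801.05521.

\bibitem{WS} M. Wakaiki and H. Sano, Stability analysis of infinite-dimensional
event-triggered and self-triggered control systems with Lipschitz perturbations,
arXiv:1911.12916.

\end{thebibliography}
\end{document}
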